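# The turnpike property of a Tonelli integrand is C²-robust only at hyperbolic closed orbits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zaslavski showed that if an autonomous variational problem has the turnpike property, then solutions of nearby problems stay near its turnpike. We determine when the nearby problems have the turnpike property themselves. We consider $C^2$ integrands, in any dimension, with standard growth and a positive definite Hessian in the velocity. The property survives all $C^2$-small perturbations if and only if the turnpike is a hyperbolic rest point or a hyperbolic periodic orbit. In every other case an arbitrarily $C^2$-small smooth potential destroys even the weak turnpike property. The norm matters: no such integrand withstands all $C^{1,\alpha}$-small potentials with $\alpha<1$, while a planar polynomial integrand with a nonhyperbolic turnpike withstands all $C^{10}$-small potentials.

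**Keywords:** good function, hyperbolic orbit, integrand, robustness, turnpike property.

## 1. Introduction

Turnpike theory describes solutions of optimization problems on long time intervals. It began in economic dynamics and is now part of the calculus of variations and optimal control (see Zaslavski, 1996, 1999, 2008; Trélat and Zuazua, 2025). This paper concerns the problems
$$I^f(0,T,v)=\int_0^T f(v(t),v'(t))\,dt\to\min,\qquad v(0)=x,\quad v(T)=y,\tag{P}$$
over absolutely continuous curves in $R^n$. Their value is denoted by $U^f(0,T,x,y)$. We write $d(x,D)$ for the distance from a point to a set and $\operatorname{dist}$ for the Hausdorff distance.

Following Zaslavski (2008), let $\mathcal A$ consist of the continuous integrands $f$ with three properties:

- A(i) $f(x,u)$ is convex in $u$.
- A(ii) $f(x,u)\ge\max\{\psi(|x|),\psi(|u|)|u|\}-a$ for some constant $a$ and some increasing function $\psi\ge0$ tending to infinity.
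- A(iii) Given $M,\epsilon>0$, we have $|f(x_1,u_1)-f(x_2,u_2)|\le\epsilon\max_if(x_i,u_i)$ whenever $|x_i|\le M$, both $|u_i|$ are large enough, and $|x_1-x_2|$, $|u_1-u_2|$ are small enough.

Let $\mu(f)$ be the infimum of $\liminf_{T\to\infty}T^{-1}I^f(0,T,v)$ over curves $v$ on $[0,\infty)$. Such a curve is *$(f)$-good* if $I^f(0,T,v)-\mu(f)T$ is bounded. Its set of limit points at infinity is $\Omega(v)$. If all $(f)$-good functions have the same limit set $H(f)$, then $f$ has the *asymptotic turnpike property* (ATP).

The *strong turnpike property* (STP), with compact turnpike $D$, requires that for all $\epsilon,K>0$ there be $\delta>0$ and $l_0>l>0$ as follows. If $T\ge2l_0$, $|v(0)|,|v(T)|\le K$ and $I^f(0,T,v)\le U^f(0,T,v(0),v(T))+\delta$, then
$$\operatorname{dist}(D,v([\tau,\tau+l]))\le\epsilon\tag{1}$$
for $\tau\in[l_0,T-l_0]$. The range of $\tau$ extends down to $0$ if $d(v(0),D)\le\delta$, and up to $T-l$ if $d(v(T),D)\le\delta$.

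The *turnpike property* (TP) asks this only of exact minimizers. The *weak turnpike property* (WTP) asks that approximate minimizers satisfy (1) outside a set of $\tau$ whose measure is bounded in terms of $\epsilon$ and $K$.

**THEOREM 1** (Zaslavski, 2008). *In $\mathcal A$ we have (TP) $\Leftrightarrow$ (STP) $\Rightarrow$ (WTP) $\Leftrightarrow$ (ATP), always with $D=H(f)$. If $f$ has (STP) and $\epsilon,K$ are given, then $\delta,l,l_0$ can be chosen so that its conclusion, with $D=H(f)$, holds for every integrand in a neighborhood of $f$.*

The neighborhood depends on $\epsilon$, so the theorem does not give the perturbed integrands turnpikes of their own. We find exactly when it can be improved in this way for smooth integrands.

Let $\mathcal T$ be the set of *Tonelli integrands*: those $f\in\mathcal A\cap C^2$ for which $f_{uu}$ is everywhere positive definite. On $\mathcal T$ the four properties coincide (see Proposition 4). Let $f^*(x,p)=\sup_u\{p\cdot u-f(x,u)\}$ be the Hamiltonian. If $f\in\mathcal T$ has (ATP), then $H(f)$ lifts to a minimal set of the Hamiltonian flow, as explained in Section 2.

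We call $H(f)$ a *hyperbolic closed orbit* if this lift is one of the following:

- a rest point whose linearization has no eigenvalue on the imaginary axis;
- a periodic orbit whose Poincaré map in the energy level has no multiplier of modulus one.

Our main result is the following.

**THEOREM 2** *For $f\in\mathcal T$ the following assertions are equivalent.*

*(i) There is $\eta>0$ such that every $g\in\mathcal T$ with $\|g-f\|_{C^2(R^{2n})}<\eta$ has (STP).*

*(ii) There is $\eta>0$ such that $f(x,u)+V(x)$ has (WTP) for every $V\in C_c^\infty(R^n)$ with $\|V\|_{C^2}<\eta$.*

*(iii) $f$ has (ATP) and $H(f)$ is a hyperbolic closed orbit.*

Assertion (ii) is purely qualitative. It assumes no rate of approach, no uniformity in $V$, and nothing about the shape of the turnpikes or how fast they move with $V$.

Many turnpikes fail (iii). Any compact minimal set $D$ of a smooth compactly supported vector field $Y$ is the turnpike of $|u-Y(x)|^2+W(x)$, where $W\ge0$ is smooth, vanishes exactly on $D$ and tends to infinity. Thus Theorem 2 shows, for example, that a quasi-periodic turnpike is never $C^2$-robust, whatever its frequencies.

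The next two results show that the criterion fails for weaker norms and for sufficiently strong ones.

**THEOREM 3** *Let $f\in\mathcal T$, $\alpha\in(0,1)$ and $\eta>0$. There is $V\in C_c^\infty(R^n)$ with $\|V\|_{C^{1,\alpha}}<\eta$ such that $f+V$ does not have (WTP).*

**THEOREM 4** *Identify $R^2$ with the complex plane and let $f(x,u)=\frac12|u-ix|^2+|x|^4$. Then $H(f)=\{0\}$ is not hyperbolic. Nevertheless, there is $\eta>0$ such that $f+V$ has (STP) whenever $\|V\|_{C^{10}(R^2)}<\eta$.*

We have not optimized the number 10. We also do not decide whether an aperiodic turnpike can be robust in a norm stronger than $C^2$.

The closest earlier work is in Aubry–Mather theory. Contreras and Iturriaga (1999) showed that a minimizing closed orbit can be made hyperbolic. Contreras, Figalli and Rifford (2015) proved $C^2$-generic hyperbolicity of Aubry sets on surfaces. Du, Su and Thieullen (2026) proved that, on a closed manifold, the Aubry set is one hyperbolic closed orbit for an open dense set of $C^2$ potentials.

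The implication (iii) $\Rightarrow$ (i) is the standard persistence argument of that theory. The new implication is (ii) $\Rightarrow$ (iii). A density theorem leaves open whether the turnpike property can persist across the boundary of the hyperbolic set, as it does in Theorem 4. In this respect Theorem 2 resembles the stability theorem of Mañé (1987), and the result of Yuan and Hunt (1999) that aperiodic optimal orbits of hyperbolic maps do not remain optimal under perturbation. Our proof uses none of these results.

Some of our tools have precedents. Exchanging the tails of nearby minimizers goes back to Mather (1991). Selecting short periodic pseudo-orbits and cutting them at close returns are familiar in ergodic optimization (Bressaud and Quas, 2007; Huang et al., 2019). Du, Su and Thieullen (2026) also select loops by trading action against period.

## 2. Auxiliary results

We recall several facts from Zaslavski (1996, 1998), also collected in Zaslavski (2008). Let $g\in\mathcal A$. Good functions exist and are bounded. The value $U^g$ is continuous and attained. There is a continuous function $\pi^g$ such that every curve satisfies
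$$I^g(a,b,v)-\mu(g)(b-a)\ge\pi^g(v(a))-\pi^g(v(b)).\tag{2}$$

**PROPOSITION 1** (Zaslavski, 1996, Theorem 2.4). *Let $f\in\mathcal A$ have (ATP) and let $M,\epsilon>0$. There are $\eta,l,L,Q>0$ with the following property. Let $g\in\mathcal A$, $\sup|g-f|\le\eta$ and $T\ge L+lQ$. Suppose that $|v(0)|,|v(T)|\le M$ and $I^g(0,T,v)\le U^g(0,T,v(0),v(T))+M$. Then $\operatorname{dist}(H(f),v([\tau,\tau+L]))\le\epsilon$ for all $\tau\in[0,T-L]$ outside at most $Q$ intervals of length at most $l$.*

For $g$ near $f$, all $(g)$-good functions eventually lie in one fixed ball (Zaslavski, 1998, Theorem 1.2). By (2), their tails are optimal to within 1. Proposition 1 therefore has the following consequence.

**PROPOSITION 2** *Let $f\in\mathcal A$ have (ATP) and let $\epsilon>0$. If $g\in\mathcal A$ and $\sup|g-f|$ is small enough, then $\operatorname{dist}(\Omega(v),H(f))\le\epsilon$ for every $(g)$-good function $v$.*

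A *limit curve* of $g\in\mathcal T$ is a locally uniform limit $w:R\to R^n$ of translates $v(\cdot+t_j)$, $t_j\to\infty$, of a $(g)$-good function. By compactness, a limit curve passes through each point of $\Omega(v)$. By lower semicontinuity, it gives equality in (2) on every interval.

A limit curve is thus a minimizer, and hence a $C^2$ extremal (Clarke and Vinter, 1985). Varying the duration in (2) shows that its energy $g_u\cdot u-g$ equals $-\mu(g)$. It is itself good, so $\Omega(w)=H(g)$ if $g$ has (ATP).

**PROPOSITION 3** *Let $g\in\mathcal T$ and let $B$ be a closed ball. There is $\varphi\in C^{1,1}(B)$ such that $g(x,u)-\mu(g)-\nabla\varphi(x)\cdot u\ge0$ on $B\times R^n$.*

*Proof.* Theorem A of Bernard (2007) says that if a stationary Hamilton–Jacobi equation with a $C^2$ Tonelli Hamiltonian on a closed manifold has a Lipschitz subsolution, then it has a $C^{1,1}$ subsolution.

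By (2), $-\pi^g$ is a locally Lipschitz subsolution at level zero for the Lagrangian $g-\mu(g)$. Take cutoffs $\chi_1,\chi_2$, with $\chi_1=1$ near $B$ and $\chi_2=1$ near the support of $\chi_1$. Regard a large cube as a torus. For large $C$, the function $-\chi_2\pi^g$ is a subsolution at level zero for the Tonelli Lagrangian $\chi_1(g-\mu(g))+(1-\chi_1)(|u|^2+C)$. Bernard's theorem applies. ∎

Until the end of Section 6, $f\in\mathcal T$ has (ATP) and $H=H(f)$. We subtract a constant so that $\mu(f)=0$. Let $B$ be a closed ball containing the 3-neighborhood of $H$, take $\varphi$ from Proposition 3, and put
$$\Lambda(x,u)=f(x,u)-\nabla\varphi(x)\cdot u,\qquad \sigma(v)=\int\Lambda(v,v')\,dt.$$
We call $\sigma(v)\ge0$ the *cost* of a curve in $B$. A *loop* is a closed curve with a specified period $\ell\ge1$, extended periodically. Its cost and its action $I^f$ are taken over one period. They coincide for loops in $B$.

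The letters $c,C$ denote positive constants depending only on $f$, unless stated otherwise. Constants $C_L$ may also depend on $L$.

Define a Lipschitz vector field $X$ on $B$ by $f_u(x,X(x))=\nabla\varphi(x)$. Then
$$\Lambda(x,u)\ge c\min\{|u-X(x)|^2,|u-X(x)|\}.\tag{3}$$
The tail of a good function has finite cost. Hence limit curves of $f$ have cost zero and are orbits of $X$. It follows that $H$ is invariant under $X$ and that every forward orbit in $H$ is dense in $H$. The lift mentioned in the Introduction is $\{(x,\nabla\varphi(x)):x\in H\}$.

A curve is *$\theta$-regular* if $d(v,H)\le\theta$ and $|v'-X(v)|\le\theta$ almost everywhere. *Regular* means 1-regular.

**LEMMA 1** *(a) Let $v,w$ be curves in $B$ on an interval of length at most $L$, with costs at most $\rho^2\le1$. If $|v-w|\le\rho$ at some time, then $\sup|v-w|\le C_L\rho$. If both are regular, then also $\|v-w\|_{H^1}\le C_L\rho$.*

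*(b) Let $v$ be regular on an interval of length at least $1/2$, and let $|h|,|h'|\le1$. Then $\sigma(v+h)\le2\sigma(v)+C\|h\|_{H^1}^2$.*

*(c) For each $\theta>0$ there is $\delta>0$ with the following property. Let $\sup|\nabla V|\le\delta$, and let $w$ be an extremal of $f+V$ on an interval of length at least 1. If $w$ stays within $\delta$ of $H$ and its subarcs of duration 1 cost at most $\delta$, then $w$ is $\theta$-regular.*

*(d) For each $\epsilon>0$, every loop of sufficiently small action lies within $\epsilon$ of $H$.*

*(e) For each $\epsilon>0$ there are $\delta,T_0>0$ such that any two points within $\delta$ of $H$ can be joined in $B$, in any time $T\ge T_0$, at cost at most $\epsilon$.*

By (b), an affine correction on a bounded interval moves an endpoint of a regular curve by a small distance $\rho$, and the new cost is at most $2\sigma(v)+C\rho^2$. We use this repeatedly.

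*Proof.* Part (a) follows from (3) and Gronwall's inequality.

For (b), the regularity of $f$ and $\varphi$ gives $\sigma(v+h)+\sigma(v-h)\le2\sigma(v)+C\|h\|_{H^1}^2$, and $\sigma(v-h)\ge0$.

For (c), inequality (3) gives a time in each unit interval at which $w'$ is close to $X(w)$. Now use continuous dependence for the Hamiltonian equations and the invariance of the lift of $H$.

For (d), A(ii) shows that every loop of action at most 1 meets a fixed ball. Start there and traverse the loop $m$ times. If its action is at most $1/m$, the resulting curve is optimal to within 1, by (2). A point farther than $\epsilon$ from $H$ would be visited at $m$ times spaced at least 1 apart. Proposition 1 excludes this for large $m$.

For (e), choose $l$ so that every orbit segment in $H$ of duration $l$ is $\delta$-dense in $H$. Some orbit segment of duration in $[T,T+l]$ has its ends within $2\delta$ of the given points. Rescale its duration to $T$ and correct its ends. Since $\Lambda(x,u)\le C|u-X(x)|^2$ for $x\in H$ and bounded $u$, the cost is at most $C(l^2/T+\delta^2)$ for large $T$. ∎

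Zaslavski (1999) proved the next statement for a related class of smooth integrands. We include a proof for $\mathcal T$.

**PROPOSITION 4** *If $f\in\mathcal T$ has (ATP), then it has (STP).*

*Proof.* Given $\epsilon$ and $K$, choose $l$ so that orbit segments in $H$ of duration $l$ are $\epsilon/2$-dense. Let $v$ be optimal to within $\delta$. Suppose that $v(a),v(b)$ lie within $\delta$ of $H$ and $b-a\ge T_0$.

Apply Lemma 1(e) in both directions between these points. It shows that $v|_{[a,b]}$ is part of a loop whose action is as small as we please, provided $\delta$ is small and $T_0$ is large. By (d), this arc is close to $H$, and its cost is small. By (a), each of its subarcs of duration $l$ stays within $\epsilon/2$ of an orbit in $H$. Thus (1) holds for $\tau\in[a,b-l]$.

For large $T$, Proposition 1 supplies such $a$ and $b$ at bounded distances from $0$ and $T$. We can take $a=0$ or $b=T$ if the corresponding endpoint is within $\delta$ of $H$. ∎

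## 3. An auxiliary result for Theorem 2

In Sections 3 and 4 we assume assertion (ii) of Theorem 2, with $\eta\le1$. By Theorem 1, all the integrands in (ii) have (ATP). Adding a constant does not affect this.

We show that two cheap loops cannot be far apart. Otherwise we could move the turnpike from one to the other while forbidding it to pass between them. The first step is an estimate that does not depend on the periods of the loops.

**LEMMA 2** *There is $C_0\ge1$, depending only on $f$, with the following property. Let $\gamma_1,\gamma_2$ be regular loops of cost at most $\rho^2$, with $\rho$ small. Let $P,N$ be smooth bounded functions such that $P\ge0$, $|D^2P|\le1$ and $0\le N\le4\rho^2$. Suppose that $N$ vanishes outside the $\rho$-neighborhood of $\gamma_1([0,1])\cup\gamma_2([0,1])$. Assume that $g=f+P-N$ has (ATP), $H(g)\subset B$ and $\mu(g)\le0$. Then along every limit curve $w$ of $g$,*
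$$\int_a^b(\Lambda+P-N)\le C_0\rho^2\quad(a<b),\qquad\int_t^{t+1}(\Lambda+P)\le C_0\rho^2\quad(t\in R).\tag{4}$$

*Proof.* Put $\lambda=-\mu(g)\in[0,4\rho^2]$ and $q=-\pi^g-\varphi$. By (2), every curve $v$ in $B$ satisfies
$$q(v(b))-q(v(a))\le\int_a^b(\Lambda+P-N+\lambda),\tag{5}$$
with equality for $w$. Thus $z(t)=q(w(t))$ decreases at rate at most $4\rho^2$.

Call $t$ *descending* if $z(t+1)<z(t)$. In that case $\int_t^{t+1}(\Lambda+P)\le4\rho^2$, and $w([t,t+1])$ meets $\{N>0\}$. By Lemma 1(a), there are $i\in\{1,2\}$ and $s\in[-1,1]$ such that
$$|w(t+\tau)-\gamma_i(s+\tau)|\le C\rho,\qquad0\le\tau\le1.$$
The assumptions on $P$ imply $P(y)\le2P(x)+|x-y|^2$. Hence $\int_s^{s+1}P(\gamma_i)\le C\rho^2$.

Let $t,t'$ be descending times with the same $i$ and with parameters satisfying $|s-s'|\le1/2$. Correct the ends of $\gamma_i|_{[s,s'+1]}$ so that it joins $w(t)$ to $w(t'+1)$. Inequality (5) gives $z(t'+1)-z(t)\le C\rho^2$, and so $z(t')-z(t)\le C\rho^2$. By symmetry, the values of $z$ at descending times lie in eight intervals of length $C\rho^2$.

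Now let $a<b$. Since $w(a)\in\Omega(w)$, there is an integer $m\ge0$ with $z(b+m)\le z(a)+5\rho^2$. The sequence $z(b),z(b+1),\dots,z(b+m)$ crosses every level in $(z(a)+5\rho^2,z(b))$ by a descending step. Every such level is therefore within $4\rho^2$ of one of the eight intervals. Consequently $z(b)-z(a)\le C\rho^2$, which gives (4). ∎

A time $t$ is called *$R$-isolated* for a loop $\gamma$ of period $\ell$ if $|\gamma(s)-\gamma(t)|\le R$ implies $d(s-t,\ell\mathbb Z)\le1$.

**PROPOSITION 5** *There are $K_0\ge1$ and $r_0>0$, depending on $f$ and $\eta$, such that the following holds. Let $0<r\le r_0$, and let $\gamma_1,\gamma_2$ be regular loops of cost at most $r^2$, with images $\Gamma_1,\Gamma_2$.*

*(a) Some point of $\Gamma_1$ is within $K_0r$ of $\Gamma_2$.*

*(b) If $t$ is $K_0r$-isolated for $\gamma_1$, then $d(\gamma_1(t),\Gamma_2)\le K_0r$.*

*Proof.* In (b) we may take $t=0$. For a compact set $E$, let $\beta_{E,\rho}:R^n\to[0,1]$ be smooth, equal to 1 on $E$ and to 0 outside its $\rho$-neighborhood, with $|D^j\beta_{E,\rho}|\le C\rho^{-j}$ for $j=1,2$. Put
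$$\rho=K_1r,\qquad N_i=2r^2\beta_{\gamma_i([0,1]),\rho},\qquad P_E=2C_0\rho^2(1-\beta_{E,K_2r}).\tag{6}$$
Choose first $K_1\ge1$ and then $K_2$ so large that, for small $r$, the $C^2$ norms of $N_i$ and $P_E-2C_0\rho^2$ are at most $\eta/4$.

Let $\Gamma=\Gamma_1\cup\Gamma_2$. Join the two paths
$$f+P_\Gamma-N_1-sN_2,\qquad f+(1-s)P_\Gamma+sP_{\Gamma_2}-N_1-N_2\qquad(0\le s\le1)$$
into one path $g_s$, $0\le s\le2$. Every $g_s$ has (ATP). By Proposition 2, the sets $H_s=H(g_s)$ depend continuously on $s$ and lie in $B$ for small $r$.

The loop $\gamma_1$ has negative action along the first path, and $\gamma_2$ along the second. Thus $\mu(g_s)<0$ and Lemma 2 applies. By (4), every limit curve visits the $K_2r$-neighborhood of $\Gamma$ in each unit interval. For $s=2$ the same holds with $\Gamma_2$ in place of $\Gamma$. Also, $H_0$ meets $\{N_1>0\}$, since $\mu(g_0)<\mu(f)$. Lemma 1(a) now gives a constant $K_3\ge K_1\sqrt{C_0}$ such that
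$$\max_{H_s}d(\cdot,\Gamma)\le K_3r,\qquad\max_{H_2}d(\cdot,\Gamma_2)\le K_3r,\qquad d(\gamma_1(0),H_0)\le K_3r.\tag{7}$$

Suppose that (a) fails, with $K_0>2K_3$. The continuous function $\min_{H_s}d(\cdot,\Gamma_1)$ is at most $K_3r$ at $s=0$ and exceeds $(K_0-K_3)r$ at $s=2$. By (7) it takes no value in between, which is impossible.

Suppose that (b) fails, and put $D(s)=d(\gamma_1(0),H_s)$. Then $D(0)\le K_3r$ and $D(2)>(K_0-K_3)r$. Assume that $D(s)\le(K_0-K_3)r$ for some $s$. By (7) and isolation, a nearest point of $H_s$ is within $K_3r$ of some $\gamma_1(\tau)$ with $|\tau|\le1$. Applying Lemma 1(a) to the limit curve through this point gives $D(s)\le CK_3r$. For $K_0>(C+1)K_3$ this contradicts the continuity of $D$. ∎

## 4. An auxiliary result on aperiodic turnpikes

**PROPOSITION 6** *If assertion (ii) of Theorem 2 holds, then $H$ is a rest point or a periodic orbit of $X$.*

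Assume the contrary throughout this section. By minimality, $X$ does not vanish on $H$ and all orbits in $H$ are injective. Compactness then gives, for each $L$, a number $\theta>0$ such that every $\theta$-regular curve satisfies
$$|t-s|\le L,\quad|v(t)-v(s)|\le\theta\quad\Longrightarrow\quad|t-s|\le C|v(t)-v(s)|.\tag{8}$$

The next lemma says that it is cheap to pass from one curve to another if they come close many times.

**LEMMA 3** *For each $\delta>0$ there is an integer $k\ge1$ such that for each $L$ there is $\theta\in(0,1)$ with the following property. Let $0<R\le\theta$. Let $t_0<\dots<t_k$ have gaps at least 2, let $s_0\le\dots\le s_k$, and suppose that $t_k-t_0\le L$ and $s_k-s_0\le L$. Let $v$ on $[t_0,t_k]$ and $w$ on $[s_0,s_k]$ be $\theta$-regular, with costs at most $\theta R^2$, and let $|v(t_j)-w(s_j)|\le R$ for all $j$.*

*Then there are regular curves from $v(t_0)$ to $w(s_k)$ and from $w(s_0)$ to $v(t_k)$, each of cost at most $\delta R^2$. They stay within $C_LR$ of the image of $v$, and their durations differ from $t_k-t_0$ by at most $C_LR$.*

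*Proof.* Take $t_0=s_0=0$. Lemma 1(a), applied up to time $\min\{t_j,s_j\}$, and (8) give $|t_j-s_j|\le C_LR$.

Let $\alpha$ be the continuous function with $\alpha(t_j)=s_j$ that has slope 1 on $J_j=[t_j,t_j+1]$ and is affine on $[t_j+1,t_{j+1}]$, for $j<k$. Then $|\alpha'-1|\le C_LR$. Put
$$\xi=w\circ\alpha-v,\qquad Z=(\xi,\xi',\alpha'-1),\qquad Y=(0,\xi,0).$$
By (3), Gronwall's inequality and $\theta$-regularity,
$$\sup|\xi|+\|Z\|_{L^2}\le C_LR,\qquad\sup|Z|\le C_L\theta,\qquad|\xi|\le CR\ \text{ on each }J_j.\tag{9}$$
The last constant does not depend on $L$.

For a Lipschitz function $\kappa$, traverse $v+\kappa\xi$ with the time element $(1+\kappa(\alpha'-1))\,dt$. Denote the cost of the resulting curve by $\sigma_\kappa$. Then $\sigma_0=\sigma(v)$ and $\sigma_1=\sigma(w)$. The action of this curve is $\int F(z+Z_\kappa)\,dt$, where
$$F(x,y,b)=bf(x,y/b),\qquad z=(v,v',1),\qquad Z_\kappa=\kappa Z+\kappa'Y.$$

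Let $\chi$ start at 0, increase linearly by $1/k$ on each $J_j$, and be constant elsewhere. The required curves correspond to $\kappa=\chi$ and $\kappa=1-\chi$. Only their costs remain to be estimated.

Let $Q=D^2F(z)$. Below, $o(R^2)$ denotes a term whose ratio to $R^2$ tends to zero with $\theta$, for fixed $k$ and $L$. The boundary terms containing $\varphi$ cancel, so Taylor's formula and (9) give
$$\sigma_\chi+\sigma_{1-\chi}-\sigma_0-\sigma_1=-\int Q(Z_\chi,Z_{1-\chi})+o(R^2).$$
With $\kappa=\chi(1-\chi)$, direct expansion gives
$$Q(Z_\chi,Z_{1-\chi})=Q(Z,Z_\kappa)-\chi'^2Q(Y,Y).$$
Since $\kappa$ vanishes at both ends,
$$\int Q(Z,Z_\kappa)=\frac{d}{de}\Big|_{e=0}(\sigma_{1+e\kappa}-\sigma_{e\kappa})+o(R^2).$$
The functions $e\mapsto\sigma_{1+e\kappa}$ and $e\mapsto\sigma_{e\kappa}$ are nonnegative on $[-1,1]$. They are at most $\theta R^2$ at 0, and their second derivatives are bounded by $C_LR^2$. Hence their first derivatives at 0 are bounded by $C_L\sqrt\theta R^2$. We conclude that
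$$\sigma_\chi+\sigma_{1-\chi}\le C\int\chi'^2|\xi|^2+o(R^2)\le CR^2/k+o(R^2).$$
Choose first $k$ and then $\theta$. ∎

We now select a sequence of loops. For a large integer $m$, consider all loops whose period $\ell$ and action $A$ satisfy
$$A\le1,\qquad\ell\exp(A^{1/4})\le3m,\tag{10}$$
and minimize $\ell^{1/n}A$ among them.

On an orbit in $H$, two of the points at times $0,1,\dots,m$ are within $Cm^{-1/n}$ of each other. Closing the arc between them gives a loop satisfying (10) with $\ell^{1/n}A\le Cm^{-1/n}$. The minimum is attained, because all the loops considered meet a fixed ball and $U^f(0,\ell,x,x)$ is continuous and attained.

Let $\gamma$ be a minimizing loop, with period $\ell$, action $r^2$ and image $\Gamma$. We suppress the index $m$. As $m\to\infty$ we have $r\to0$. The curve $\gamma|_{[0,\ell]}$ is an extremal, so by Lemma 1(c),(d) the loop is $\theta$-regular with $\theta\to0$. By (8), $\ell\to\infty$. Finally $r>0$, since otherwise $\gamma$ would be a closed orbit in $H$.

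Note that, for large $m$, any loop of period at most $2\ell/3$ and action $O(r^2)$ satisfies (10).

**LEMMA 4** *For each $K\ge1$ and all large $m$, the loop $\gamma$ has a $Kr$-isolated time.*

*Proof.* Suppose that this fails for arbitrarily large $m$. For each even integer $t\in[0,\ell)$ choose $s(t)\in[0,\ell)$ with
$$|\gamma(s(t))-\gamma(t)|\le Kr,\qquad d(s(t)-t,\ell\mathbb Z)>1.$$
By (8), the last distance tends to infinity with $m$, uniformly in $t$.

Divide $[0,\ell)$ into $M$ equal intervals, where $M$ is large and depends only on $K$ and $f$. There are two of them, $I$ and $J$, possibly equal, such that at least $\ell/(2M^2)$ even integers $t$ satisfy $t\in I$ and $s(t)\in J$. List these as $t_0<t_1<\cdots$ and put $s_j=s(t_j)$.

Suppose that $s_{j+1}<s_j$. After its ends are corrected, $\gamma|_{[t_j,t_{j+1}]}$ forms a loop with $\gamma|_{[s_{j+1},s_j]}$. This loop has period at most $2\ell/M$ and cost at most $CK^2r^2$. If $M\ge3$ and $CK^2(2/M)^{1/n}<1$, this contradicts the choice of $\gamma$. Hence the $s_j$ are nondecreasing.

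Choose $\delta>0$ with $(1+\delta K^2)(2/3)^{1/n}<1$, and take $k$ from Lemma 3. Group the indices into blocks $\{ik,\dots,(i+1)k\}$. For large $m$ there are at least $\ell/(4kM^2)$ blocks. Their $t$-intervals do not overlap, and neither do their $s$-intervals. Therefore the sum over all blocks of
$$\frac{\text{total duration of the two arcs}}{\ell}+\frac{\text{total cost of the two arcs}}{r^2}$$
is at most 4. In some block both durations are at most $L=16kM^2$ and both costs are at most $Lr^2/\ell$. For large $m$, Lemma 3 applies to this block with $R=Kr$.

The two intervals of the block are disjoint on the circle of length $\ell$. Each complementary arc of $\gamma$ is closed up by one of the curves from Lemma 3. The shorter arc gives a loop of period at most $\ell/2+L+1\le2\ell/3$ and cost at most $(1+\delta K^2)r^2$. This again contradicts the choice of $\gamma$. ∎

Robustness turns one isolated time into isolation of the whole loop.

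**LEMMA 5** *For each $K\ge1$ and all large $m$, every time is $Kr$-isolated for $\gamma$.*

*Proof.* Otherwise, for arbitrarily large $m$, there are $a,b$ with $a+1<b<a+\ell-1$ and $|\gamma(a)-\gamma(b)|\le Kr$. Close $\gamma|_{[a,b]}$ and $\gamma|_{[b,a+\ell]}$ by corrections of size at most $Kr$ on their last unit intervals. We obtain regular loops $\gamma_1,\gamma_2$ of cost at most $(CKr)^2$.

Fix $K'$ large compared with $K_0K$. By Lemma 4, $\gamma$ has a $K'r$-isolated time $t$. Exchanging the arcs if necessary, assume that $t\in[a,b]$. By Lemma 1(a), $|\gamma(a+\tau)-\gamma(b+\tau)|\le CKr$ for $|\tau|\le3$. Hence $t\in(a+3,b-3)$.

It follows that $t$ is $(K'-K)r$-isolated for $\gamma_1$, and that $\gamma_1(t)$ is farther than $(K'-K)r$ from the image of $\gamma_2$. This contradicts Proposition 5(b). ∎

A curve that stays near $\Gamma$ must therefore wind around it. We can cut out a single turn.

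**LEMMA 6** *For each $\delta>0$ there is $\theta\in(0,1)$ such that the following holds for each $K\ge1$ and all large $m$, with $R=Kr$. Let $w$ be a $\theta$-regular curve on the real line that stays within $R$ of $\Gamma$ and whose subarcs of duration 1 cost at most $\theta R^2$.*

*Then some arc $w|_{[a,b]}$, $a<0<b$, can be closed by a curve of cost at most $\delta R^2$ to form a regular loop of period $\ell(1+O(r))$ for which $0$ is $R$-isolated. The arc spends time at most 4 within $R$ of $\gamma([0,1])$. The constants in $O(r)$ may depend on $\delta$ and $K$.*

*Proof.* For each integer $j$ choose $s_j$ with $|w(j)-\gamma(s_j)|\le R$. Lemma 1(a) gives $|\gamma(s_j+1)-\gamma(s_{j+1})|\le CR$. By Lemma 5 and (8), we may add multiples of $\ell$ to the $s_j$ so that $|s_{j+1}-s_j-1|\le CR$. The piecewise affine function $\alpha$ with $\alpha(s_j)=j$ then satisfies
$$|\alpha'-1|\le C_1R,\qquad|w(\alpha(s))-\gamma(s)|\le C_1R,\tag{11}$$
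where $C_1\ge1$ depends only on $f$.

Take $k$ from Lemma 3 for $\delta/(2C_1)^2$, and let $L=4k$. Put
$$s_*=s_0-\ell/2,\qquad t_j=\alpha(s_*+3j),\qquad t_j'=\alpha(s_*+\ell+3j)\qquad(0\le j\le k).$$
Then $|w(t_j)-w(t_j')|\le2C_1R$. If $\theta$ is small in terms of $\delta$, Lemma 3 joins $w(t_0')$ to $w(t_k)$ at cost at most $\delta R^2$. This closes the arc $w|_{[t_k,t_0']}$. By (11), the period is $\ell(1+O(r))$.

The closing curve stays within $O(r)$ of $\gamma([s_*,s_*+3k])$. By Lemma 5 it is farther than $R$ from $w(0)$. If $|s-s_0|\le\ell/2$ and $|w(\alpha(s))-w(0)|\le R$, then (11), Lemma 5 and (8) give $|\alpha(s)|\le CR<1$. Thus $0$ is $R$-isolated.

Likewise, $w(\alpha(s))$ can be within $R$ of $\gamma([0,1])$ only if $s\in[-1,2]+\ell\mathbb Z$. This proves the last assertion. ∎

*Proof of Proposition 6.* Define $\rho$, $P=P_\Gamma$ and $N=N_1$ by (6), with $\gamma_1=\gamma_2=\gamma$. Let $g_s$ run linearly from $f+P-N$ to $f-N$, and then linearly to $f$.

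We have $\mu(g_s)\le0$ throughout: on the first part $\gamma$ has negative action, and on the second $g_s\le f$. Hence (4) holds for all limit curves of $g_s$. By Proposition 2 and Lemma 1(c), these curves are $\theta$-regular for any fixed $\theta$ once $m$ is large.

The function $D(s)=\max_{H(g_s)}d(\cdot,\Gamma)$ is continuous. As in (7), its initial value is at most $K_3r$.

Take $\theta$ from Lemma 6 for $\delta=1/(8K_0^2)$. Choose $K>K_3$, independent of $m$, so large that $R=Kr$ satisfies
$$C_0\rho^2\le\theta R^2,\qquad C_0\rho^2+8r^2\le\delta R^2.$$
Suppose that $D(s)=R$ for some $s$. Take a limit curve $w$ of $g_s$ with $d(w(0),\Gamma)=R$, and apply Lemma 6. By (4), the resulting loop has cost at most
$$C_0\rho^2+8r^2+\delta R^2\le\big(R/(2K_0)\big)^2.$$
The cost of $\gamma$ obeys the same bound. Proposition 5(b) gives $d(w(0),\Gamma)\le R/2$, a contradiction.

Thus $D(s)<R$ along the whole path, and in particular $H$ lies within $R$ of $\Gamma$. Apply Lemma 6 again, now to an orbit in $H$ and with $\delta=1/(16K^2)$. The orbit has cost zero, so we obtain a loop of period $\ell(1+O(r))$ and action at most $r^2/16$. For large $m$,
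$$(1+O(r))\exp(\sqrt r/2)\le\exp(\sqrt r).$$
The new loop therefore satisfies (10), and it has a smaller value of $\ell^{1/n}A$ than $\gamma$. This contradiction proves Proposition 6. ∎

## 5. Proof of Theorem 2

Clearly (i) implies (ii).

**(ii) implies (iii).** Taking $V=0$ shows that $f$ has (ATP). By Proposition 6, $H$ is the image of a constant or periodic orbit $\gamma$. Let $z_0$ be a point of its lift, which lies in $\{f^*=0\}$. Suppose that the lift is not hyperbolic, and let $\delta\in(0,1)$. In this argument constants may depend on $\eta$, but not on $\delta$.

In the periodic case, let $\Sigma$ be a local section at $z_0$ in the energy level, and let $M$ be the derivative of the return map. On some real invariant subspace of dimension one or two, $M$ is conjugate to an isometry. Fix a unit vector $e$ in this subspace. Then $|M^je|\ge c$ for all $j$, and there are arbitrarily large $q$ with $|M^qe-e|\le\delta$. Let $\Phi$ be the $q$-th return map, for such a $q$ with return time greater than 2.

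In the case of a rest point, let $\Sigma$ be the whole phase space. An eigenvalue on the imaginary axis gives a unit vector $e$ that is periodic or constant under the linearized flow. Let $\Phi$ be the time-$\tau$ map, where $\tau\ge2$ is a period of $e$.

In both cases take a $C^1$ curve $z(R)=(x(R),p(R))$ in $\Sigma$ with $z(0)=z_0$ and $z'(0)=e$. Put $\tilde z=(\tilde x,\tilde p)=\Phi(z)$. For all sufficiently small $R>0$,
$$|\tilde z-z|\le2\delta R,\qquad|\tilde z'-z'|\le2\delta.\tag{12}$$
Moreover, the Hamiltonian arc from $z(R)$ to $\tilde z(R)$ stays at distance at least $cR$ from the lift of $\gamma$. For a rest point this follows by linearization. For a periodic orbit it holds at the returns to $\Sigma$, and it extends to the intervening times because the flow is bi-Lipschitz over one period.

Let $w_R$ be the projection of this arc. Either its energy is zero or its duration is fixed. The first variation formula therefore gives
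$$\frac{d}{dR}\sigma(w_R)=(\tilde p-\nabla\varphi(\tilde x))\cdot\tilde x'-(p-\nabla\varphi(x))\cdot x'.$$
The map $(x,p)\mapsto p-\nabla\varphi(x)$ is Lipschitz and vanishes at $z_0$. By (12), the derivative is at most $C\delta R$. Since $\sigma(w_0)=0$, we get $\sigma(w_R)\le C\delta R^2$. A correction of size at most $2\delta R$ turns $w_R$ into a regular loop of cost at most $C\delta R^2$.

Apply Proposition 5(a) to this loop and to $\gamma$. It shows that $w_R$ comes within $C\sqrt\delta R$ of $H$. By Lemma 1(a), on some unit interval $w_R$ is within $C\sqrt\delta R$ of a translate of $\gamma$ in the $H^1$ norm. At some time, then, its lift is within $C\sqrt\delta R$ of the lift of $\gamma$. For small $\delta$ this contradicts the lower bound $cR$.

**(iii) implies (i).** Let $g_j\in\mathcal T$ satisfy $\|g_j-f\|_{C^2}\to0$, and let $w_j$ be any limit curves of $g_j$. By Proposition 2 they approach $H$ uniformly. Their energies $-\mu(g_j)$ tend to zero, so their momenta are bounded.

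A subsequence therefore converges locally in $C^1$ to a minimizer $w$ of $f$ that is defined on the whole line and lies in $H$. By Lemma 1(e), the cost of $w|_{[-T,T]}$ tends to zero as $T\to\infty$. Hence $w$ has cost zero and is an orbit of $X$.

Consequently, if $g$ is sufficiently $C^2$-close to $f$, all its limit curves lift to any prescribed neighborhood of the lift of $H$. They lie in the level $\{g^*=-\mu(g)\}$, and $g^*$ is $C^2$-close to $f^*$ in that neighborhood.

A hyperbolic rest point or periodic orbit persists under $C^1$-small changes of the vector field. Its continuation is the only complete orbit in a fixed neighborhood; in the periodic case this is applied within the energy level. Thus $\Omega(v)$ is the projection of this continuation for every $(g)$-good function $v$. So $g$ has (ATP), and it has (STP) by Proposition 4. Theorem 2 is proved. ∎

## 6. Proof of Theorem 3

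Suppose that every $f+V$ with $V\in C_c^\infty$ and $\|V\|_{C^{1,\alpha}}<\eta$ has (WTP). Then assertion (ii) of Theorem 2 holds, so $H$ is the image of a constant or periodic orbit $\gamma$. We regard $\gamma$ as a loop.

Choose a unit vector $e$ orthogonal to $\gamma'(0)$. This is possible also for $n=1$, because $\gamma$ is then constant. For small $R$, the loop $\gamma+Re$ costs at most $CR^2$. Its subarc $E=\gamma([0,c])+Re$ is at distance at least $R/2$ from $H$.

Put $N=KR^2\beta_{E,R/4}$ with $Kc>C$. The support of $N$ misses $H$, and $\|N\|_{C^{1,\alpha}}=O(R^{1-\alpha})$. For small $R$, all the integrands $g_s=f-sN$, $0\le s\le1$, have (ATP).

The function $\mu(g_s)$ is continuous and nonincreasing, with $\mu(g_0)=0$ and $\mu(g_1)<0$. Let $s<1$ be its largest zero. Then $\gamma$ is $(g_s)$-good, so $H(g_s)=H$. By Proposition 2, $H(g_{s'})$ misses the support of $N$ for $s'$ slightly larger than $s$. Thus $g_{s'}=f$ along the limit curves of $g_{s'}$, and $\mu(g_{s'})\ge0$. This contradicts the choice of $s$. Theorem 3 is proved. ∎

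## 7. Proof of Theorem 4

We have $f\in\mathcal T$ and $\mu(f)=0$. A good function has finite total action, so every limit curve vanishes identically. Hence $f$ has (ATP) and $H(f)=\{0\}$. The linearized Hamiltonian system is $x'=ix+p$, $p'=ip$. Its eigenvalues are $\pm i$, so the turnpike is not hyperbolic.

Let $g=f+V$ with $\|V\|_{C^{10}}<\eta$. For small $\eta$, the function $g(\cdot,0)$ has a unique critical point, which is close to 0. Move the origin to this point. Up to a constant and a term linear in $u$ with constant coefficients,
$$g(x,u)=\tfrac12|u-ix|^2+W(x),\qquad W(0)=0,\quad\nabla W(0)=0.$$
The omitted terms affect neither the extremals nor the comparison of mean actions of closed curves. The only constant extremal is 0. As $\eta\to0$, we have $W\to|x|^4$ in $C^{10}$ on the unit disc.

Let $\epsilon>0$ be small. By Proposition 2, for small $\eta$ all limit curves of $g$ lie in a disc about 0, of radius at most $\epsilon$, on which $|\nabla W(x)|\le\epsilon|x|$. As in Section 2, Proposition 3 applied to $g$ shows that they are orbits of a single Lipschitz vector field in the plane.

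*Step 1: limit curves rotate.* Let $w$ be a nonconstant limit curve, $b=\sup|w|$ and $y=e^{-it}w$. The Euler equation gives $|y''|\le\epsilon b$, so $|y'|\le2\sqrt\epsilon\,b$ by Landau's inequality. Thus $\arg w$ increases at rate $1+O(\sqrt\epsilon)$ whenever $|w|\ge b/4$.

Choose $t_0$ with $|w(t_0)|\ge b/2$. The curve makes one full turn in $\{|x|\ge b/4\}$ and returns to the same ray at a time $t_1=t_0+2\pi+O(\sqrt\epsilon)$.

Suppose that $w(t_1)\ne w(t_0)$. This turn and the radial segment between its ends form a Jordan curve $J$. The orbit $w$ can cross the segment only counterclockwise. As in the Poincaré–Bendixson argument, $w((-\infty,t_0))$ and $w((t_1,\infty))$ lie in different components of the complement of $J$. In particular, a periodic limit curve must close after one turn. Its period is $2\pi/\omega$, with $\omega=1+O(\sqrt\epsilon)$.

*Step 2: there is at most one closed limit curve, up to a shift of time.* After a shift, a constant or periodic limit curve has the form
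$$w(t)=ae^{i\omega t}+h(\omega t),$$
where $a\ge0$ and $h$ is $2\pi$-periodic with zero Fourier coefficient at $e^{i\tau}$. By Step 1, the quantities $a$, $|\omega-1|$ and $\|h\|_{H^1}$ are small. The mean action of any curve of this form is
$$\tfrac12(\omega-1)^2a^2+\frac1{2\pi}\int_0^{2\pi}\Big(\tfrac12|\omega h'-ih|^2+W(ae^{i\tau}+h)\Big)d\tau.\tag{13}$$
By (2), a closed limit curve minimizes the mean action among all closed curves.

For $\omega$ near 1, the quadratic form $\sum_{k\ne1}(\omega k-1)^2|h_k|^2$ is coercive in $H^1$. Fix a small $a_0>0$, and let $a$ be real with $|a|,|\omega-1|\le a_0$. Then (13) is uniformly convex in $h$ on a fixed small ball. For $W=|x|^4$ its critical point is $h=0$. By the implicit function theorem, for small $\eta$ it has a unique critical point $h(a,\omega)$ in that ball.

Let $G(a,\omega)$ be the value of the integral term in (13) at this point. Then $G\to a^4$ in $C^8$ as $\eta\to0$. The shift $\tau\mapsto\tau+\pi$ shows that $G$ is even in $a$. Also $h(0,\omega)=0$ and $G(0,\omega)=0$. Therefore $G=a^2S$, where $S$ is even in $a$ and $S\to a^2$ in $C^6$.

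For small $\eta$, the function $\frac12(\omega-1)^2+S(a,\omega)$ has a unique minimizer $\omega(a)$. Put
$$\Psi(a)=a^2\Big(\tfrac12(\omega(a)-1)^2+S(a,\omega(a))\Big).$$
This function is even and tends to $a^4$ in $C^4$, so $\Psi''''>0$. It follows that $\Psi'$ is strictly convex on $[0,a_0]$, with $\Psi'(0)=0$. Hence $\Psi$ has a unique minimizer $a_*$ on $[0,a_0]$.

Every closed limit curve must have $a=a_*$ and $h=h(a_*,\omega)$. If $a_*=0$, it is the rest point. Otherwise $\omega=\omega(a_*)$, which determines it.

*Step 3: every limit curve is closed.* Suppose that $w$ is not, and let $J$ be its Jordan curve from Step 1. By the Poincaré–Bendixson theorem, its forward and backward limit sets each contain a rest point or a periodic orbit. These are limit curves of $g$, so they coincide by Step 2.

This closed orbit lies in the closures of both components of the complement of $J$, and hence in $J$. It cannot meet the nonclosed orbit $w$, so it lies in the radial segment. This is impossible, because it either is the origin or winds around the origin.

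Thus all $(g)$-good functions have the same limit set, and $g$ has (STP) by Proposition 4. Theorem 4 is proved. ∎

## References

Bernard, P. (2007) Existence of $C^{1,1}$ critical sub-solutions of the Hamilton–Jacobi equation on compact manifolds. *Ann. Sci. École Norm. Sup.* 40, 445–452.

Bressaud, X. and Quas, A. (2007) Rate of approximation of minimizing measures. *Nonlinearity* 20, 845–853.

Clarke, F.H. and Vinter, R.B. (1985) Regularity properties of solutions to the basic problem in the calculus of variations. *Trans. Amer. Math. Soc.* 289, 73–98.

Contreras, G., Figalli, A. and Rifford, L. (2015) Generic hyperbolicity of Aubry sets on surfaces. *Invent. Math.* 200, 201–261.

Contreras, G. and Iturriaga, R. (1999) Convex Hamiltonians without conjugate points. *Ergodic Theory Dynam. Systems* 19, 901–952.

Du, J., Su, X. and Thieullen, P. (2026) $C^2$-generic periodicity and hyperbolicity of Aubry sets. arXiv:2612.20702.

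Huang, W., Lian, Z., Ma, X., Xu, L. and Zhang, Y. (2019) Ergodic optimization theory for a class of typical maps. Preprint.

Mañé, R. (1987) A proof of the $C^1$ stability conjecture. *Publ. Math. IHÉS* 66, 161–210.

Mather, J.N. (1991) Action minimizing invariant measures for positive definite Lagrangian systems. *Math. Z.* 207, 169–207.

Trélat, E. and Zuazua, E. (2025) Turnpike in optimal control and beyond: a survey. arXiv:2503.20342.

Yuan, G. and Hunt, B.R. (1999) Optimal orbits of hyperbolic systems. *Nonlinearity* 12, 1207–1224.

Zaslavski, A.J. (1996) Dynamic properties of optimal solutions of variational problems. *Nonlinear Analysis* 27, 895–932.

Zaslavski, A.J. (1998) Existence and uniform boundedness of optimal solutions of variational problems. *Abstr. Appl. Anal.* 3, 265–292.

Zaslavski, A.J. (1999) Turnpike property for extremals of variational problems with vector-valued functions. *Trans. Amer. Math. Soc.* 351, 211–231.

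Zaslavski, A.J. (2008) Turnpike properties of approximate solutions of autonomous variational problems. *Control and Cybernetics* 37, 491–512.
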